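# A Square-Root Law for Best Response Computations in Ratio-Bounded Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ratio-bounded game comes with two bounds $\alpha<\beta$. The known contraction estimates use one of them at a time, together with a Lipschitz constant $\lambda$ of the composed best response map. We ask what can be gained by using both. Let $d$ be the dimension of the first player's strategy space, $\mu>0$ the distance from $1$ to $[\alpha,\beta]$, and $\omega=(\beta-\alpha)/\mu$. We prove that the worst-case number of best responses needed to reduce a known bound on the error by a factor $2^{L}$ is, up to absolute constants,
$$\min\{\lambda L/\mu,\ d+\sqrt{d\omega}\,L\},$$
provided that $d\ge10$, $1/d\le\omega\le d/(\log_2 d)^2$, $\lambda\ge2\max\{1,|\alpha|,|\beta|\}$ and $L\ge150\log_2 d$. The upper bound is achieved by deterministic methods, and the lower bound holds also for randomized ones. With the upper ratio bound alone and $\lambda$ large, each binary digit costs at least a constant times $d/\log_2 d$. Our method tolerates inexact best responses. It therefore yields a derivative-free method for bilevel Nash equilibrium problems with a ratio-bounded lower level and a smooth, strongly convex potential in the upper level.

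**Keywords:** Ratio-bounded game, bilevel Nash equilibrium problem, best response, local variation method, geometric rigidity, secant method, query complexity.

## 1 Introduction

Ratio-bounded games were introduced by Caruso, Ceparano and Morgan in [4], and they form the lower level of the bilevel Nash equilibrium problems studied in [3]. In such a problem:

- two followers play a game $\Omega$, in which follower $j$ minimizes $f_j(y_1,y_2)$ over $y_j\in Y_j=\mathbb R^{q_j}$;
- given $y=(y_1,y_2)$, two leaders play a potential game $\Theta_y$ on $X=\mathbb R^p$, with potential $P(\cdot,y)$.

Problem (BNP) asks for a Nash equilibrium $\bar y$ of $\Omega$ together with a Nash equilibrium $\bar x$ of $\Theta_{\bar y}$.

Put $d=q_1$ and let $b\colon\mathbb R^d\to\mathbb R^d$ be the composition of the followers' best responses. The assumptions of [3] give three pieces of information on its Jacobian:
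$$\alpha\|h\|^2\le\langle Db(u)h,h\rangle\le\beta\|h\|^2,\qquad\|Db(u)\|\le\lambda,$$
where $1\notin[\alpha,\beta]$. Set
$$\mu:=\operatorname{dist}(1,[\alpha,\beta]),\qquad\omega:=\frac{\beta-\alpha}{\mu},\qquad\Lambda:=\frac\lambda\mu.\tag{1}$$
The bilevel local variation method (BLVM) of [3] iterates an affine relaxation of $b$. Each of the expressions for its contraction constant in [3, Lemma 3.3] involves $\lambda$ and at most one of $\alpha,\beta$. For large $\lambda$, they guarantee one binary digit of accuracy every $O(\Lambda^2)$ best responses.

Since $b(u)=u$ is equivalent to a strongly monotone equation, general results also apply. The extragradient method [10] needs $O(\Lambda)$ evaluations per digit, which is optimal in unrestricted dimension [12]. Cutting-plane methods need $O(d)$ evaluations per digit (see [11]). The quasi-Newton method in [7] matches the extragradient rate and eventually becomes superlinear, but the latter estimate requires a Lipschitz constant for the Jacobian, which is not available here. To our knowledge, the best existing guarantee is thus $O(\min\{\Lambda,d\})$ per digit, and it makes no use of the second ratio bound.

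In this paper we ask what the second bound is worth. We show that it makes $\lambda$ unnecessary: for fixed $\alpha<\beta$, one digit costs $O(\sqrt d)$ best responses, however large $\lambda$ is. For large $\lambda$, no method does better. The precise statement, with its range of parameters, is Theorem 2.1.

The square root arises as follows. The ratio bounds leave the skew-symmetric part of $Db$ free at each point, but they limit how fast its average can change from one scale to the next. A linear model of $b/\mu$ costs about $d$ evaluations. If it is kept for $k$ digits, its error grows to about $\omega k$, and each digit then costs about $\omega k$ evaluations. The total per digit is $d/k+\omega k$, whose minimum is $2\sqrt{d\omega}$.

**Remark 1.1** Several ingredients come from earlier work.

- The rigidity estimate of Section 3 is a linearized form of the theorems of John [8] and Kalton [9] on quasi-isometries. The logarithmic dependence on $d$ is due to Kalton, and estimates like Lemma 3.1 appear in Reimann [13]. We give direct proofs in order to have explicit constants.
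- Our iteration combines the hybrid extragradient step of [15] with Broyden's update [2]. Updating a Jacobian model when such a step is rejected is the design of [7].
- Hiding successive linear problems in nested balls follows a scheme of Nemirovsky and Yudin [12]. We join them by logarithmic cut-offs, as in John's spiral example [8].
- Randomized lower bounds for linear systems are proved in [6, 14] in dimension much larger than the number of queries, and in [1, 16] with logarithmic losses; see also [5]. We need dimension proportional to the number of queries with no such loss, and we prove this in Lemma 5.1. Conditioning a Haar matrix on the past queries is used in [6].

Section 2 contains the assumptions and the main theorem, and Section 3 the rigidity estimate. In Section 4 we define and analyze the method, first for the followers (Section 4.1) and then for (BNP) (Section 4.2). Section 5 proves the lower bound.

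## 2 Assumptions and complexity of the lower level

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}M$, $\operatorname{skew}M$ for $(M\pm M^T)/2$. The symbol $\log$ denotes the base 2 logarithm, and $-j$ is the opponent of follower $j$. The following is assumed throughout, for $j=1,2$.

$(\mathcal F_1)$ There is $m_j>0$ such that $f_j(\cdot,y_{-j})-m_j\|\cdot\|^2$ is convex for any $y_{-j}$.

$(\mathcal F_2)$ $f_j$ is of class $C^2$, and $M_j(y):=[D^2_{y_j}f_j(y)]^{-1}D_{y_{-j}}(D_{y_j}f_j)(y)$ satisfies $\lambda_j:=\sup_y\|M_j(y)\|<+\infty$.

$(\mathcal G)$ $\Omega$ is $(\alpha,\beta)$-ratio-bounded, with $\alpha<\beta$ and $1\notin[\alpha,\beta]$. That is, for any $y_1',y_1'',h\in Y_1$ and $y_2\in Y_2$,
$$\alpha\|h\|^2\le\langle M_1(y_1',y_2)M_2(y_1'',y_2)h,h\rangle\le\beta\|h\|^2.$$

**Remark 2.1** These are exactly the lower-level games of [3]. The case $\lambda_1\lambda_2<1$, also allowed there, is covered by the interval $[-\lambda_1\lambda_2,\lambda_1\lambda_2]$. Moreover, the interval can always be enlarged on the side away from $1$ without changing $\mu$. Hence neither $\alpha<\beta$ nor $\omega\ge1/d$ excludes any game.

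By [3, Lemma 3.1 and Proposition 2.1], the best response $b_j(y_{-j}):=\operatorname{argmin}f_j(\cdot,y_{-j})$ is $C^1$ and $\lambda_j$-Lipschitz. Furthermore, $\Omega$ has a unique Nash equilibrium $(\bar y_1,b_2(\bar y_1))$, where $\bar y_1$ is the unique fixed point of $b:=b_1\circ b_2$. Define
$$F(u):=\frac{\varsigma}{\mu}\,(u-b(u)),\qquad\text{where }\varsigma=1\text{ if }\beta<1\text{ and }\varsigma=-1\text{ if }\alpha>1.\tag{2}$$
The Implicit Function Theorem gives $Db(u)=M_1(b(u),b_2(u))M_2(u,b_2(u))$. So $F$ is $C^1$, it is Lipschitz with constant $(1+\lambda_1\lambda_2)/\mu$, and
$$\|h\|^2\le\langle DF(u)h,h\rangle\le(1+\omega)\|h\|^2\quad\text{for any }u,h\in\mathbb R^d.\tag{3}$$
In particular,
$$\langle F(u),u-\bar y_1\rangle\ge\|u-\bar y_1\|^2\quad\text{and}\quad\|u-\bar y_1\|\le\|F(u)\|.\tag{4}$$

**Definition 2.1** A *query* is a pair $(j,y_{-j})$, and its answer is the whole function $f_j(\cdot,y_{-j})$. Given $d,\alpha,\beta,\lambda$ and $R>0$, let $\mathcal C$ be the class of games satisfying $(\mathcal F_1)$, $(\mathcal F_2)$, $(\mathcal G)$, $q_1=d$, $\lambda_1\lambda_2\le\lambda$ and $\|\bar y_1\|\le R$. We denote by $\mathcal N(\epsilon)$ the least $Q$ for which some method, possibly randomized, makes at most $Q$ queries on each game of $\mathcal C$ and returns, with probability at least $1/2$, a point within distance $\epsilon$ of $\bar y_1$.

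Computing one best response, exactly or approximately, takes one query. Evaluating $F$ takes two.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $L:=\log(R/\epsilon)$ and assume*
$$d\ge10,\qquad\frac1d\le\omega\le\frac d{(\log d)^2},\qquad\lambda\ge2\max\{1,|\alpha|,|\beta|\},\qquad L\ge150\log d.\tag{5}$$
*Then*
$$c\min\{\Lambda L,\ d+\sqrt{d\omega}\,L\}\le\mathcal N(\epsilon)\le C\min\{\Lambda L,\ d+\sqrt{d\omega}\,L\},$$
*and the upper bound is achieved by a deterministic method.*

The two bounds are proved in Corollary 4.1 and Section 5.2. Note that the condition on $\lambda$ in (5) implies
$$\Lambda\ge\max\{1,\omega\}.\tag{6}$$

Taking $\alpha=-\lambda$ amounts to dropping the lower ratio bound. In that case the square root is lost.

**Corollary 2.1.** *Let $d\ge10$, $L\ge150\log d$, $\beta<1$, $\lambda\ge4\max\{1,|\beta|\}$ and $\alpha=-\lambda$. Then $\mathcal N(\epsilon)\ge\frac c4\min\{\Lambda,d/\log d\}\,L$.*

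*Proof.* Let $\omega':=\min\{\Lambda/4,d/(\log d)^2\}$ and $\alpha':=\beta-\mu\omega'$. Then $|\alpha'|\le\lambda/2$ and $\omega'\ge1/d$, so Theorem 2.1 applies to the smaller class defined by $(\alpha',\beta)$. Finally, either $\sqrt{d\omega'}=d/\log d$ or $\sqrt{d\omega'}\ge\omega'=\Lambda/4$. $\square$

## 3 Preliminary results on the best response map

Let $G:=F-\mathrm{id}$, so that the eigenvalues of $\operatorname{sym}DG$ lie in $[0,\omega]$. For $t>0$ and a unit vector $v$, put $\delta_tG(u,v):=(G(u+tv)-G(u))/t$.

**Lemma 3.1.** *For any $u,h\in\mathbb R^d$,*
$$\|G(u+h)+G(u-h)-2G(u)\|\le4\omega\|h\|.\tag{7}$$
*Consequently, for any $i\in\mathbb Z$,*
$$\|\delta_{2^it}G(u,v)-\delta_tG(u,v)\|\le2\omega|i|.\tag{8}$$

*Proof.* The function $\varphi(u,u'):=\langle G(u)-G(u'),u-u'\rangle$ satisfies $0\le\varphi(u,u')\le\omega\|u-u'\|^2$. Expanding the inner products, for any $w$ we have
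$$\begin{aligned}\langle G(u+h)+G(u-h)-2G(u),w\rangle={}&2\varphi(u+w,u)+\varphi(u+h,u)+\varphi(u-h,u)\\&-\varphi(u+w,u+h)-\varphi(u+w,u-h).\end{aligned}$$
When $\|w\|=\|h\|$ the right-hand side is at most $4\omega\|h\|^2$, which proves (7). Applying (7) at $u+tv$ with $h=tv$ gives (8) for $i=1$. The general case follows by summation. $\square$

The next result gives a single linear model on a whole ball. Its error does not depend on $\lambda$ and grows only logarithmically with the change of scale.

**Proposition 3.1.** *For any $o\in\mathbb R^d$ and $R>0$ there is a skew-symmetric matrix $A$ such that, whenever $\|u-o\|\le R$ and $h\ne0$,*
$$\|F(u+h)-F(u)-Ah\|\le\Big[1+\omega\Big(45+6\log d+2\Big|\log\frac{\|h\|}R\Big|\Big)\Big]\|h\|.\tag{9}$$

*Proof.* Let $\sigma:=R/\sqrt d$ and $\hat G(u):=\mathbb E\,G(u+\sigma\xi)$, where $\xi$ is a standard Gaussian vector. The map $\hat G$ is smooth and $\operatorname{sym}D\hat G$ has eigenvalues in $[0,\omega]$, so Lemma 3.1 holds for $\hat G$ too. By the symmetry of $\xi$ and (7),
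$$\|\hat G(u)-G(u)\|\le2\omega\sigma\,\mathbb E\|\xi\|\le2\omega R.\tag{10}$$

For unit vectors $v,w$, the function $s_{v,w}:=\langle(\operatorname{sym}D\hat G)v,w\rangle$ is the Gaussian average of a function that stays within $\omega/2$ of the constant $\frac\omega2\langle v,w\rangle$. Differentiating the Gaussian kernel, its derivative in any unit direction is at most $\omega/(2\sigma)$ in absolute value. The identity
$$\langle\partial_v^2\hat G,w\rangle=2\partial_vs_{v,w}-\partial_ws_{v,v}$$
then gives $\|\partial_v^2\hat G\|\le3\omega/(2\sigma)$. Hence, with $A_0:=D\hat G(o)$, we have $\|\delta_t\hat G(o,v)-A_0v\|\le\omega$ for $t\le\sigma$.

Any $t\le3R$ becomes at most $\sigma$ after $i_0:=\lceil\log(3\sqrt d)\rceil$ halvings. By (8), $\|\delta_t\hat G(o,v)-A_0v\|\le(2i_0+1)\omega$ for such $t$. Together with (10), this yields
$$\|G(u')-\hat G(o)-A_0(u'-o)\|\le(6i_0+5)\omega R\le(21+3\log d)\omega R\quad\text{if }\|u'-o\|\le3R.\tag{11}$$

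Now let $\|u-o\|\le R$ and $h=tv$ with $\|v\|=1$. Choose $i\in\mathbb Z$ such that $2^it\in[R,2R[$, so that $|i|\le1+|\log(t/R)|$. Using (11) at $u$ and at $u+2^itv$, and then (8), we obtain
$$\|\delta_tG(u,v)-A_0v\|\le\omega\big(44+6\log d+2|\log(t/R)|\big).$$
Since $\|\operatorname{sym}A_0\|\le\omega$ and $F=\mathrm{id}+G$, the matrix $A:=\operatorname{skew}A_0$ satisfies (9). $\square$

## 4 Numerical approximation

In this section we assume $\omega\ge1/d$ (see Remark 2.1) and set
$$k:=\Big\lceil\sqrt{d/\omega}+2\log\big(d(1+\omega)\big)+20\Big\rceil,\qquad E:=10\omega k,\qquad\Gamma:=6E.\tag{12}$$
These choices give
$$\omega k\ge1,\qquad\omega k^2\ge d,\qquad45+6\log d\le3k,\qquad8\sqrt d\,E\le2^k.\tag{13}$$
The last inequality follows from $2^{k/2}\ge2^{10}d(1+\omega)$ and $2^{k/2}\ge k$.

### 4.1 The secant stage

Algorithm 1 gains $k$ digits. It only uses approximate values $\tilde F(u)$ satisfying $\|\tilde F(u)-F(u)\|\le\eta$, where $\eta:=4^{-k}R$.

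---

**Algorithm 1:** Secant stage

**Data:** A point $u$ and a radius $R\ge\|u-\bar y_1\|$.
**Result:** A point within distance $2^{-k}R$ of $\bar y_1$.

1. Set $g\leftarrow\tilde F(u)$. Let $W$ be the skew-symmetric part of the matrix with columns $(\tilde F(u+Re_i)-g)/R$, where $e_1,\dots,e_d$ is the standard basis.
2. Set $s\leftarrow-(\Gamma I+W)^{-1}g$. If $\|s\|\le\eta$, **return** $u+s$.
3. Set $g'\leftarrow\tilde F(u+s)$ and $z\leftarrow g'+\Gamma s$.
4. If $\|z\|\le\Gamma\|s\|/2$, make a *serious step*: $u\leftarrow u-g'/\Gamma$, and then $g\leftarrow\tilde F(u)$.
5. Otherwise, make a *null step*: $W\leftarrow W+\operatorname{skew}(zs^T)/\|s\|^2$.
6. If $\lceil3\Gamma k\rceil$ serious steps have been made, **return** $u$. Otherwise go to line 2.

---

The matrix $W$ is always skew-symmetric, so $\Gamma I+W$ is invertible and $\|(\Gamma I+W)^{-1}\|\le1/\Gamma$.

**Theorem 4.1.** *Assume $(\mathcal F_1)$, $(\mathcal F_2)$, $(\mathcal G)$ and $\omega\ge1/d$. Then Algorithm 1 stops after at most $365\,\omega k^2$ evaluations of $\tilde F$, and its output is within distance $2^{-k}R$ of $\bar y_1$.*

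*Proof.* Let $A$ be given by Proposition 3.1 with $o=\bar y_1$. For $\eta\le\|h\|\le4^kR$, the bracket in (9) is at most $1+7\omega k$, by (13). Moreover, the right-hand side of (9) increases with $\|h\|$ on $]0,R]$. Allowing for two evaluation errors and using $3+7\omega k\le E$, we get
$$\|\tilde F(u+h)-\tilde F(u)-Ah\|\le E\max\{\|h\|,\eta\}\quad\text{if }\|u-\bar y_1\|\le R,\ \|h\|\le4^kR.\tag{14}$$
This remains true if either value of $\tilde F$ is replaced by the exact one.

Put $D:=W-A$. We show by induction that, whenever line 2 is reached,
$$\|u-\bar y_1\|\le R\quad\text{and}\quad\|D\|_F^2\le dE^2.\tag{15}$$
At the start this follows from (14) with $h=Re_i$, because $\operatorname{skew}$ is an orthogonal projection for the Frobenius norm and it fixes $A$. Assume (15), and consider one iteration.

1. *Length of the trial step.* By (14) at the point $\bar y_1$, we have $g=A(u-\bar y_1)+\xi'$ with $\|\xi'\|\le ER$. Thus
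$$(\Gamma I+W)(s+u-\bar y_1)=(\Gamma I+D)(u-\bar y_1)-\xi',$$
and $\|s\|\le R+(7+\sqrt d)R/6\le4^kR$. Hence (14) applies with $h=s$.

2. *Exit at line 2.* If $\|s\|\le\eta$, then $F(u+s)=g+As+\xi=-\Gamma s-Ds+\xi$ with $\|\xi\|\le E\eta$. By (4) and (13),
$$\|u+s-\bar y_1\|\le(7+\sqrt d)E\eta\le8\sqrt d\,E\,4^{-k}R\le2^{-k}R.$$

3. *Serious step.* Let $u':=u+s$ and $u^+:=u-g'/\Gamma$. Expanding the squares,
$$\|u^+-\bar y_1\|^2=\|u-\bar y_1\|^2-\frac2\Gamma\langle g',u'-\bar y_1\rangle+\frac{\|z\|^2}{\Gamma^2}-\|s\|^2.$$
By (4) and $\eta<\|s\|$,
$$2\langle g',u'-\bar y_1\rangle\ge2\|u'-\bar y_1\|^2-2\eta\|u'-\bar y_1\|\ge\|u'-\bar y_1\|^2-\|s\|^2.$$
Since $\|z\|\le\Gamma\|s\|/2$ and $\Gamma\ge4$, it follows that
$$\|u^+-\bar y_1\|^2\le\|u-\bar y_1\|^2-\frac{\|u'-\bar y_1\|^2+\|s\|^2}\Gamma\le\Big(1-\frac1{2\Gamma}\Big)\|u-\bar y_1\|^2.\tag{16}$$

4. *Null step.* Here $z=g'-g-Ws=\xi-Ds$ with $\|\xi\|\le E\|s\|$, while $\|z\|>3E\|s\|$. The new value of $D$ is the skew-symmetric part of $D+zs^T/\|s\|^2$, and
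$$\Big\|D+\frac{zs^T}{\|s\|^2}\Big\|_F^2=\|D\|_F^2+\frac{2\langle\xi,z\rangle-\|z\|^2}{\|s\|^2}\le\|D\|_F^2-3E^2.\tag{17}$$

So (15) is preserved, and by (17) there are at most $d/3$ null steps. If the algorithm exits at line 6, then (16) bounds the error by $\exp(-3k/4)R\le2^{-k}R$. The number of evaluations is at most $d+1+d/3+2\lceil3\Gamma k\rceil$, which does not exceed $365\,\omega k^2$ by (13). $\square$

**Corollary 4.1.** *If $\omega\ge1/d$ and $L>0$, then $\mathcal N(\epsilon)\le730\,\omega k(k+L)$ for every $\lambda$. Under (5), the upper bound of Theorem 2.1 holds.*

*Proof.* Start at $0$ and run Algorithm 1 with exact values $\lceil L/k\rceil$ times, dividing the radius by $2^k$ each time. This proves the first claim.

Under (5) we have $3<\log d\le\sqrt{d/\omega}$ and $1+\omega\le d$, so $k\le12\sqrt{d/\omega}$. Therefore $\mathcal N(\epsilon)=O(d+\sqrt{d\omega}\,L)$.

The bound $O(\Lambda L)$ is the classical one for the extragradient method. Indeed, $F$ is $2\Lambda$-Lipschitz. If lines 2–4 are run with $W=0$, $\eta=0$ and $\Gamma=4\Lambda\ge4$, every step is serious, and by (16) it suffices to make $\lceil12\Lambda L\rceil$ steps. $\square$

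### 4.2 The secant bilevel local variation method

We now add the remaining hypotheses of [3, Theorem 4.2].

$(\mathcal F_3)$ $\|D^2_{y_j}f_j\|\le B_j$ everywhere, for $j=1,2$.

$(\mathcal L)$ Each $\Theta_y$ is a potential game with potential $P(\cdot,y)$. The function $P$ is $C^2$, and there are $m_P,B_P,\lambda_P>0$ such that $P(\cdot,y)-m_P\|\cdot\|^2$ is convex for any $y$, $\|D_x^2P\|\le B_P$ and $\|[D_x^2P]^{-1}D_y(D_xP)\|\le\lambda_P$.

By [3, Lemma 3.4 and Theorem 2.1], the map $r(y):=\operatorname{argmin}P(\cdot,y)$ is $\lambda_P$-Lipschitz, and $(\bar x,\bar y)=(r(\bar y),\bar y)$ is the unique solution to (BNP).

The local variation method (LVM) with range $\epsilon$ changes one coordinate at a time by $\pm\epsilon$, until no such change lowers the objective. Suppose that $\phi\colon\mathbb R^N\to\mathbb R$ is twice differentiable, $\phi-m\|\cdot\|^2$ is convex for some $m>0$, and $\|D^2\phi\|\le B$. Then, from any initial point, the LVM stops within distance $\sqrt NB\epsilon/(2m)$ of the minimizer [3, Lemma 4.1 and Corollary 4.1]. Accordingly, put $c_j:=\sqrt{q_j}B_j/(2m_j)$ and $c_P:=\sqrt pB_P/(2m_P)$.

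---

**Algorithm 2:** Secant BLVM

**Data:** A point $u_0$ and a radius $R_0\ge\|u_0-\bar y_1\|$.
**Result:** A sequence $(w_n,u_n,v_n)_n$ in $X\times Y_1\times Y_2$.

For $n=1,2,\dots$:

1. Set $R_n:=2^{-kn}R_0$ and $\epsilon_n:=\mu\,4^{-k}R_{n-1}/(c_1+\lambda_1c_2)$.
2. Obtain $u_n$ from Algorithm 1 with data $(u_{n-1},R_{n-1})$. To compute $\tilde F(u)$, run the LVM with range $\epsilon_n$ on $f_2(u,\cdot)$, with output $v$, and then on $f_1(\cdot,v)$, with output $\tilde u$. Set $\tilde F(u):=\varsigma(u-\tilde u)/\mu$.
3. Run the LVM with range $R_n$ on $f_2(u_n,\cdot)$, with output $v_n$, and then on $P(\cdot,u_n,v_n)$, with output $w_n$.

---

**Theorem 4.2.** *Assume $(\mathcal F_1)$–$(\mathcal F_3)$, $(\mathcal G)$, $(\mathcal L)$ and $\omega\ge1/d$. Then each iteration of Algorithm 2 calls the LVM at most $732\,\omega k^2$ times, and*
$$\|u_n-\bar y_1\|\le R_n,\qquad\|v_n-\bar y_2\|\le(c_2+\lambda_2)R_n,\qquad\|w_n-\bar x\|\le\big(c_P+\lambda_P(1+c_2+\lambda_2)\big)R_n.$$
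*Hence the sequence converges to the solution to (BNP), with at most*
$$732\,\omega k=O\big(\sqrt{d\omega}+\omega\log(2d(1+\omega))\big)$$
*calls of the LVM per binary digit.*

*Proof.* In line 2,
$$\|\tilde u-b(u)\|\le\|\tilde u-b_1(v)\|+\lambda_1\|v-b_2(u)\|\le(c_1+\lambda_1c_2)\epsilon_n.$$
So $\|\tilde F(u)-F(u)\|\le4^{-k}R_{n-1}$, and Theorem 4.1 gives, by induction, the number of calls and the estimate for $u_n$. The other two estimates follow from $\|v_n-b_2(u_n)\|\le c_2R_n$, from $\|w_n-r(u_n,v_n)\|\le c_PR_n$, and from the Lipschitz constants of $b_2$ and $r$. $\square$

**Remark 4.1** As in the convergence rate of [3], the unit of cost is a call of the LVM. We do not count the payoff evaluations inside a call, nor the work of solving the linear systems in Algorithm 1. The numerical constants have not been optimized.

## 5 Optimality of the approximation

In this section we prove the lower bound of Theorem 2.1. We first construct a random linear equation that resists a number of queries proportional to $d$ (Section 5.1). We then hide many independent copies of it, at different scales, in a single ratio-bounded game (Section 5.2). All procedures are assumed measurable.

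### 5.1 A random linear equation

In the next lemma, inner products on $\mathbb C^n$ are linear in the first argument.

**Lemma 5.1.** *Let $T\ge1$, $n\ge2T+1$ and $\rho\in\,]0,1[$. Let $e\in\mathbb C^n$ be a unit vector and $U$ a Haar-distributed unitary matrix. A deterministic procedure adaptively submits $T$ vectors, each either to $U$ or to $U^*$, and observes their images. Let $V$ be the complex span of the vectors submitted to $U$ and of those returned by $U^*$. Then*
$$\mathbb E\ln\operatorname{dist}\big(e,(I-\rho U)V\big)\ge T\ln\rho+\ln(1-\rho)-1.$$

*Proof.* Let $V_t$ be the corresponding span after $t$ questions, and put $Z_t:=UV_t$ and $N_t:=(I-\rho U)V_t$. The procedure knows $U$ on $V_t$. By orthogonalizing the questions and replacing redundant ones, which can only enlarge $V$, we may assume that question $t+1$ produces unit vectors $v\in V_t^\perp$ and $g=Uv\in Z_t^\perp$. One of them is chosen by the procedure. By invariance of the Haar measure, the other is conditionally uniform on the unit sphere of its space, whose dimension is $m:=n-t\ge T+2$.

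1. *A potential.* Let $P_t$ be the orthogonal projection onto $V_t$. The operator $I-\rho UP_t$ has an inverse of norm at most $1/(1-\rho)$. Hence any $y$ can be written uniquely as
$$y=(I-\rho U)y'+\pi_ty,\qquad y'\in V_t,\quad\pi_ty\in V_t^\perp,$$
where $\pi_t$ has kernel $N_t$ and norm at most $1/(1-\rho)$.

   If $y\in Z_t^\perp$, the equality $y'+\pi_ty=y+\rho Uy'$ gives $\|y'\|^2+\|\pi_ty\|^2=\|y\|^2+\rho^2\|y'\|^2$. So the restriction $H_t\colon Z_t^\perp\to V_t^\perp$ of $\pi_t$ has norm at most $1$.

   Let $\Delta_t$ be the product of the singular values of $H_t$. We show below that $\Delta_t>0$ almost surely. Then $z_t:=H_t^{-1}\pi_te$ is the unique vector of $Z_t^\perp$ with $e-z_t\in N_t$. Set $\Phi_t:=\Delta_t\|z_t\|$. We have $\Phi_0=1$ and, since no singular value exceeds $1$,
$$\Phi_t\le\|\pi_te\|\le\frac{\operatorname{dist}(e,N_t)}{1-\rho}\le\frac1{1-\rho}.\tag{18}$$

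2. *Effect of one question.* Assume $\Delta_t>0$, and write $H=H_t$, $z=z_t$ and $h:=H^{-1}v$. Since $v-h\in N_t$,
$$N_{t+1}=N_t+\mathbb C(h-\rho g)=N_t+\mathbb Cw,\qquad w:=H(h-\rho g)=v-\rho Hg.$$
For $y\in Z_{t+1}^\perp$, the vector $Hy-H_{t+1}y$ belongs to $N_{t+1}\cap V_t^\perp=\mathbb Cw$. Apply $H$ to $h-\rho g$ and to an orthonormal basis of $Z_{t+1}^\perp$, and take determinants. This gives
$$\Delta_t\,|\langle h,g\rangle-\rho|=\Delta_{t+1}\,|1-\rho\langle Hg,v\rangle|.$$
The conditional law of $\langle h,g\rangle$ is invariant under rotations of $\mathbb C$. So, almost surely, $\langle h,g\rangle\ne\rho$ and $\Delta_{t+1}>0$. The characterization of $z_{t+1}$ then yields
$$z_{t+1}=z-\frac{\langle z,g\rangle}{\langle h,g\rangle-\rho}(h-\rho g).$$
Combining the last two formulas,
$$\Phi_{t+1}=\Delta_t\frac{\|\rho\xi_0+\xi_1\|}{|1-\rho\langle Hg,v\rangle|},\qquad\xi_0:=z-\langle z,g\rangle g,\quad\xi_1:=\langle z,g\rangle h-\langle h,g\rangle z.\tag{19}$$

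3. *Averaging over a phase.* Let $|\zeta|=1$. If the random vector is $g$, replace it by $\bar\zeta g$; if it is $v$, replace it by $\zeta v$. This preserves the conditional law and leaves $\xi_0$ unchanged. It multiplies $\xi_1$ by $\zeta$ and $\langle Hg,v\rangle$ by $\bar\zeta$.

   Since $\rho|\langle Hg,v\rangle|<1$, the logarithm of the denominator in (19) has mean zero over $\zeta$. For the numerator we use the fact that the logarithm of the norm of a holomorphic vector function is subharmonic.

   If $g$ is random, the mean of $\ln\|\rho\xi_0+\zeta\xi_1\|$ is at least $\ln\|\rho\xi_0\|=\ln(\rho s\|z\|)$, where $s:=\operatorname{dist}(g,\mathbb Cz)$.

   If $v$ is random, let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{z,g\}^\perp$. On the unit circle,
$$\|\rho\xi_0+\zeta\xi_1\|=\|\rho\xi_0+\Pi\xi_1+\zeta(\xi_1-\Pi\xi_1)\|.$$
So the mean of the logarithm is at least
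$$\ln\|\rho\xi_0+\Pi\xi_1\|=\tfrac12\ln\big(\rho^2\|\xi_0\|^2+|\langle z,g\rangle|^2\|\Pi h\|^2\big)\ge\ln(\rho s\|z\|),$$
where now $s:=\operatorname{dist}(v,H\operatorname{span}\{z,g\})\le1$. Here we used $\|\Pi h\|\ge s$, which holds because $\|H\|\le1$.

In both cases $s$ is unaffected by the phase, and it is the distance of a uniform unit vector in $\mathbb C^m$ from a fixed subspace of dimension at most $2$. For dimension $2$, the variable $s^2$ has law $\mathrm{Beta}(m-2,2)$, so $\mathbb E\ln s^2=-\frac1{m-2}-\frac1{m-1}$. A smaller subspace only increases $s$. Thus the conditional mean of $\ln s$ is at least $-1/T$, and
$$\mathbb E\ln\Phi_{t+1}\ge\mathbb E\ln\Phi_t+\ln\rho-\frac1T.$$
These expectations are well defined by (18). Summing over $t<T$ and using (18) completes the proof. $\square$

**Corollary 5.1.** *Let $T\ge1$, $d\ge8T+2$, $S>0$ and $a\in[1,2]$, and set*
$$K:=\frac{32T}S+21\ln(2+S).\tag{20}$$
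*There is a random real skew-symmetric $d\times d$ matrix $W$, with $\|W\|\le S$, having the following property. Let $z_W:=(aI+W)^{-1}e_1$, so that $\|z_W\|\le1$. If a deterministic procedure chooses $y^1,\dots,y^T$, each as a function of the previous products $Wy^i$, then*
$$\mathbb P\Big(\min_i\|y^i-z_W\|\le\exp(-K)\Big)\le\frac18.$$

*Proof.* Let $n:=\lfloor d/2\rfloor\ge4T+1$, and identify $\mathbb R^d$ with $\mathbb C^n$ or $\mathbb C^n\oplus\mathbb R$, with $e_1\in\mathbb C^n$. Let $W:=\frac S2(U^*-U)$ on $\mathbb C^n$ and $W:=0$ on the complement. Define $\rho\in\,]0,1[$ by $(1-\rho^2)/(2\rho)=a/S$. Then
$$aI+W=\frac S{2\rho}(I-\rho U)(I+\rho U^*)\quad\text{on }\mathbb C^n.\tag{21}$$
Moreover, $\ln(1/\rho)\le\sinh\ln(1/\rho)\le2/S$. Also $1-\rho\ge\rho/S$, that is, $1/(1-\rho)\le1+S$.

We compute $Wy^i$ by submitting the $\mathbb C^n$-component $\hat y^i$ of $y^i$ both to $U$ and to $U^*$. This takes $2T$ questions, and $V$ contains $\hat y^i$ and $U^*\hat y^i$. By (21),
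$$(2+S)\|y^i-z_W\|\ge\|(aI+W)\hat y^i-e_1\|\ge\operatorname{dist}\big(e_1,(I-\rho U)V\big)=:\exp(-\Xi).$$
We have $\Xi\ge0$, and Lemma 5.1 gives $\mathbb E\,\Xi\le\Xi_0:=4T/S+\ln(1+S)+1$. Since $8\Xi_0+\ln(2+S)\le K$, Markov's inequality proves the claim. $\square$

### 5.2 Construction of the games

From now on we assume (5), and we put $\theta:=\min\{1,\omega\}/2$ and $a:=1+\theta$. Let $\mathcal K$ be the compact convex set of matrices $M$ such that the eigenvalues of $\operatorname{sym}M$ lie in $[1+\theta/2,\,1+3\omega/4]$ and $\|\operatorname{skew}M\|\le\Lambda/2$.

Call $F\in C^\infty(\mathbb R^d,\mathbb R^d)$ *admissible* if $DF$ takes values in $\mathcal K$ and $F$ has a zero of norm at most $R$. For such a map let $b:=\mathrm{id}-\varsigma\mu F$, and consider the game on $\mathbb R^d\times\mathbb R^d$ given by
$$f_1(y)=\tfrac12\|y_1-y_2\|^2,\qquad f_2(y)=\tfrac12\|y_2-b(y_1)\|^2.\tag{22}$$
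Here $M_1=-I$ and $M_2=-Db(y_1)$. The eigenvalues of $\operatorname{sym}Db$ lie in $]\alpha,\beta[$, and $\|Db\|<\max\{|\alpha|,|\beta|\}+\lambda/2\le\lambda$. So the game belongs to $\mathcal C$, it also satisfies $(\mathcal F_3)$, and $\bar y_1$ is the zero of $F$. Each query is answered by at most one value of $F$. It therefore suffices to bound from below the number of evaluations needed to approximate the zero of an admissible map.

The next lemma passes from one linear map to another within $\mathcal K$. Given $S\in\,]0,\Lambda/4]$, set
$$t_1:=1+4\ln\frac\omega{2\theta},\qquad t_2:=t_1+\frac{16S}\omega,\qquad r_*:=\exp(-t_2-5),\qquad\ell:=\frac{\theta r_*}4.\tag{23}$$

**Lemma 5.2.** *For any skew-symmetric $W',W$ of norm at most $S$, there is a smooth map $\Psi=\Psi_{W',W}$ with $D\Psi\in\mathcal K$ and*
$$\Psi(u)=(aI+W')u\ \text{ if }\|u\|\ge1,\qquad\Psi(u)=(aI+W)(u-\ell z_W)\ \text{ if }\|u\|\le r_*.$$
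*Moreover, $\Psi(u)$ depends on $W$ only through $Wu$.*

*Proof.* Fix a smooth function $\tau$ with $\tau=0$ on $]-\infty,0]$, $\tau=1$ on $[1,+\infty[$ and $0\le\tau'\le2$. With $t=-\ln\|u\|$, define
$$\bar a(t):=1+\theta\Big(\frac\omega{2\theta}\Big)^{\tau(t/t_1)}-\Big(\frac\omega2-\theta\Big)\tau\Big(\frac{t-t_2-1}4\Big),$$
$$\Psi(u):=\bar a(t)u+W'u+\tau\Big(\frac{t-t_1}{t_2-t_1}\Big)(W-W')u-\tau(t-t_2)\,\ell e_1.$$
This map has the required form for $t\le0$ and for $t\ge t_2+5$, and it extends smoothly to $u=0$.

Its Jacobian is the sum of $\bar a(t)I$, a convex combination of $W'$ and $W$, and a remainder $\mathcal R$ coming from $\nabla t=-u/\|u\|^2$. There are four ranges to check.

1. For $0\le t\le t_1$, we have $\bar a\in[1+\theta,1+\omega/2]$ and $\mathcal R=-\bar a'uu^T/\|u\|^2$, with $0\le\bar a'\le(\bar a-1)/2$.
2. For $t_1\le t\le t_2$, we have $\bar a=1+\omega/2$ and $\|\mathcal R\|\le4S/(t_2-t_1)=\omega/4$.
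3. For $t_2\le t\le t_2+1$, we have $\bar a=1+\omega/2$ and $\|\mathcal R\|\le2\ell/r_*\le\omega/4$.
4. For $t_2+1\le t\le t_2+5$, we have $\bar a\in[1+\theta,1+\omega/2]$ and $\mathcal R=-\bar a'uu^T/\|u\|^2$, with $0\le-\bar a'\le\omega/4$.

In each range the eigenvalues of $\operatorname{sym}D\Psi$ lie in $[1+\theta/2,1+3\omega/4]$. Also, $\|\operatorname{skew}D\Psi\|\le S+\omega/4\le\Lambda/2$ by (6). $\square$

*Proof of the lower bound in Theorem 2.1.* Consider a method that makes at most $Q$ evaluations and succeeds with probability at least $1/2$ on every admissible map. We count its output as one further evaluation point.

Let $S_0:=\min\{\Lambda,\sqrt{d\omega}\}$. By (5) and (6), $1\le S_0\le d/\log d$. Take $S:=S_0/4$ and $T:=\lfloor(d-2)/8\rfloor\ge d/17$, and put $\gamma:=\ell\exp(-K)$. From (20) and (23),
$$\ln\frac1\gamma=\frac{32T}S+\frac{16S}\omega+21\ln(2+S)+4\ln\frac\omega{2\theta}+\ln\frac4\theta+6.$$
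The first two terms are $O(d/S_0)$, because $S_0^2\le d\omega$. The others are $O(\log d)$, hence also $O(d/S_0)$. So there is an absolute constant $C_1\ge1$ such that
$$\log(1/\gamma)\le C_1d/S_0.\tag{24}$$
Note also that
$$\min\{\Lambda L,\ d+\sqrt{d\omega}\,L\}\le\min\{\Lambda L,\ d+S_0L\}.\tag{25}$$
We distinguish two cases.

*Case 1: $S_0L\ge2C_1d$.* Let $J:=\lfloor S_0L/(2C_1d)\rfloor\ge1$. Let $W_0:=0$, and let $W_1,\dots,W_J$ be independent copies of the matrix of Corollary 5.1. Define open balls $\mathcal B_j$, with centres $o_j$ and radii $r_j$, by
$$o_1=0,\qquad r_1=R,\qquad o_{j+1}=o_j+r_j\ell z_{W_j},\qquad r_{j+1}=\gamma r_j.$$
Set $F_0(u):=au$ and, for $j=1,\dots,J$,
$$F_j(u):=\begin{cases}r_j\Psi_{W_{j-1},W_j}\big((u-o_j)/r_j\big)&\text{if }u\in\mathcal B_j,\\F_{j-1}(u)&\text{otherwise.}\end{cases}$$
Since $\ell+\gamma<r_*$, the balls are nested, and $F_j(u)=(aI+W_j)(u-o_{j+1})$ on a neighbourhood of the closure of $\mathcal B_{j+1}$. By induction, the two formulas defining $F_j$ join smoothly, and $F_j$ is admissible with zero $o_{j+1}$.

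Run the method on $F_J$. Let $i_j\in\mathbb N\cup\{+\infty\}$ be the index of its first evaluation point in $\mathcal B_j$, so that $i_1\le\dots\le i_{J+1}$. By (24), $r_{J+1}\ge2^{-L/2}R>\epsilon$. Hence success implies $i_{J+1}\le Q+1$.

Call level $j$ *fast* if $i_{j+1}$ is finite and $i_{j+1}-i_j<T$. We claim that this has probability at most $1/8$. Condition on the random choices of the method and on $W_1,\dots,W_{j-1}$.

- Since $F_J=F_j$ outside $\mathcal B_{j+1}$, the runs on $F_J$ and $F_j$ have the same evaluation points up to and including index $i_{j+1}$. So we may consider the run on $F_j$.
- The evaluations before index $i_j$ do not involve $W_j$.
- Each subsequent evaluation, at a point $u$, is answered by the single product $W_jy$, where $y:=(u-o_j)/(r_j\ell)$.
- The point $u$ lies in $\mathcal B_{j+1}$ if and only if $\|y-z_{W_j}\|<\exp(-K)$.

The claim follows from Corollary 5.1, applied to the evaluations with indices $i_j,\dots,i_j+T-1$ (completed arbitrarily if the method stops earlier).

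By Markov's inequality, with probability at least $3/4$ fewer than $J/2$ levels are fast. With positive probability this happens and the method succeeds. On that event $Q+1\ge i_{J+1}\ge1+JT/2$. Therefore
$$Q\ge\frac{S_0L}{136\,C_1}.$$
Since $d+S_0L\le2S_0L$, the bound follows from (25).

*Case 2: $S_0L<2C_1d$.* By (25), it suffices to bound $Q$ from below by a constant times $\min\{\Lambda L,d\}$. We apply Corollary 5.1 with the new values
$$S:=\tfrac14\min\{\Lambda,d\},\qquad T:=\min\big\{\lfloor(d-2)/8\rfloor,\lfloor SL/100\rfloor\big\}.$$
By (5) and (6), $T\ge1$, and $T$ is at least an absolute constant times $\min\{\Lambda L,d\}$. Also, $K\le0.32L+21\ln d\le L\ln2$.

The map $F(u):=(aI+W)u-Re_1$ is admissible, with zero $Rz_W$. With probability at least $7/8$, none of the first $T$ evaluation points is within distance $\epsilon$ of that zero. Hence $Q+1>T$, and the proof is complete. $\square$

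For deterministic methods, derivatives do not help.

**Proposition 5.1.** *Under (5), the lower bound of Theorem 2.1 also holds for deterministic methods whose query at a point $(y_1,y_2)$ returns, in addition, the derivatives of all orders (when they exist) of $f_1,f_2,b_1,b_2$ at that point.*

*Proof.* For the games (22), such an answer is determined by the restriction of $F$ to any neighbourhood of $y_1$. We simulate the method on an admissible map $F$ using values only: at each queried point $u'$, we answer as if $F$ coincided near $u'$ with $F(u')+a(\cdot-u')$.

There are finitely many queried points. Near each of them, replace $F$ by
$$\hat F(u):=F(u)+\chi(u)\big[F(u')+a(u-u')-F(u)\big],\qquad\chi(u):=\tau\Big(\nu\ln\frac\nu{\|u-u'\|}\Big),$$
where $\nu>0$. The cut-off $\chi$ equals $1$ near $u'$, vanishes for $\|u-u'\|\ge\nu$, and satisfies $\|\nabla\chi(u)\|\le2\nu/\|u-u'\|$.

Since $aI\in\mathcal K$ and $\mathcal K$ is convex, $D\hat F$ is within distance $O(\nu)$ of $\mathcal K$. The inequalities after (22) are strict on the compact set $\mathcal K$. So, for small $\nu$, the map $\hat F$ has the same zero as $F$ and defines a game of $\mathcal C$.

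The simulated run is a true run on this game, so its output is within distance $\epsilon$ of the zero of $F$. We have thus obtained a method that uses only values and succeeds on all admissible maps, and the preceding proof applies to it. $\square$

**Remark 5.1** The hard games depend on $\epsilon$. Theorem 2.1 therefore concerns guarantees that are uniform over $\mathcal C$, and it does not exclude eventual superlinear convergence on a fixed game. We have not determined the exact order of $\mathcal N(\epsilon)$ outside the range (5), although Corollary 4.1 and Theorem 4.2 hold for every $\omega\ge1/d$ and every $\lambda$.
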